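# THE AL-KHAYYAL–FALK ALGORITHM HAS WORST-CASE EXPONENT $n-o(n)$

Claude

*Autonomous unpublished manuscript*

The branch-and-bound algorithm of Al-Khayyal and Falk minimizes $f(x)+x^Ty+g(y)$ over a convex set, where $f$ and $g$ are convex and $x,y\in\mathbb R^n$. Each stage cuts the range of one pair $(x_j,y_j)$ into four rectangles at the solution of a convex subproblem. We ask what this choice of point costs. Fix $n$, bound the variables by $0$ and $1$, and let the tolerance $\epsilon$ tend to zero. If the rectangle is cut at its center instead, the worst-case number of stages is $\epsilon^{-n/2}$ up to logarithmic factors. The original algorithm, without its optional acceleration step, needs $O(\epsilon^{-n})$ stages. For each large $n$ we construct one problem on which every run of it needs at least a constant times $\epsilon^{-\alpha_n}$ stages, where $\alpha_n/n\to1$. In high dimension, therefore, splitting at the subproblem solution nearly squares the worst-case work.

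**Introduction.** Al-Khayyal and Falk [1] gave a globally convergent method for the program

$$\min\{f(x)+x^Ty+g(y):(x,y)\in S\cap\Omega\},\tag{1}$$

in which $f$, $g$ and $S$ are convex and $\Omega$ is a box. Each product $x_jy_j$ is replaced by its convex envelope over a rectangle (see also McCormick [8]). The rectangle whose envelope is least accurate at the resulting solution is then cut through that solution, in both directions at once.

Splitting at the subproblem solution goes back to Falk and Soland [6], and Tuy [13] compared such rules with bisection. Solvers now use compromises between the solution and the midpoint; see Belotti et al. [2]. Speakman and Lee [12] survey these choices and assess them, for trilinear terms, by the volume of the relaxations after one split. Dey, Han and Wang [4] compare branching rules for quadratically constrained programs by experiment. For integer programs, Dey, Dubey, Molinaro and Shah [3] analyze the whole tree produced by a branching rule.

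The available counts of continuous subproblems assume well-shaped boxes. Du and Kearfott [5] count the boxes near a minimizer, and Kannan and Barton [7] study the convergence orders that govern such counts. Vavasis [14] approximates a quadratic program with $n$ negative eigenvalues by solving $O(\epsilon^{-n/2})$ convex programs on a grid. For a pricing model with $n$ products of variables, Pham and Mai [11] obtain a conditional bound of $O(\epsilon^{-n})$ nodes when both factors are bisected. We know of no earlier bound, upper or lower, on the number of stages under the rule of [1].

That rule removes the largest error at the current solution, so one might expect it to do at least as well as a blind cut at the center. We show that in the worst case it does not. The center gives the exponent $n/2$, which is the best possible with these envelopes. The rule of [1] has an exponent between $n-O(n\log\log n/\log n)$ and $n$. The last section treats bilinear programs and safeguarded split points.

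**The problem.** We take $\Omega=[0,1]^{2n}$ and assume that

(a) $f$ and $g$ are convex and continuous on $[0,1]^n$;

(b) $S$ is closed and convex and meets $\Omega$.

Write $z=(x,y)$, let $\phi$ be the objective of (1), and let $v^*$ be its minimum.

For feasible $z$ and $z'$, the value of $\phi$ at their midpoint is at most $\frac12(\phi(z)+\phi(z'))-\frac14(x-x')^T(y-y')$. Hence

$$(x-x')^T(y-y')\le 2\,(\phi(z)+\phi(z')-2v^*).\tag{2}$$

After a change of sign in $y$, the solutions thus form a monotone set, which lies in an $n$-dimensional Lipschitz graph (Minty [9]). This is why a problem in $2n$ variables can be solved with about $\epsilon^{-n/2}$ boxes of side $\sqrt\epsilon$.

**The algorithm.** A *box* is a product $B$ of rectangles $R_j=[l_j,L_j]\times[m_j,M_j]$, $j=1,\dots,n$. By [1, Theorem 2], $x_jy_j$ exceeds its convex envelope over $R_j$ by

$$e_j=\min\{(x_j-l_j)(y_j-m_j),\ (L_j-x_j)(M_j-y_j)\}.\tag{3}$$

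The *subproblem* of $B$ is to minimize the convex function $\psi_B=\phi-\sum_je_j$ over $S\cap B$. Its value is $v(B)$, with $v(B)=+\infty$ if it is infeasible.

Let $0<\epsilon\le1$. Initially $\Omega$ is the only open box. A stage consists of three steps.

1. Select an open box $B$ of least value, and a solution $z$ of its subproblem.
2. Stop if $\sum_je_j<\epsilon$ at $z$. Otherwise select an index $I$ with $e_I$ largest.
3. Cut $R_I$ into four rectangles at $(x_I,y_I)$, and replace $B$ by the four resulting boxes.

This is the algorithm of [1] without the acceleration step used in its experiments. A *run* is any execution, with ties broken arbitrarily. Boxes that [1] erases from storage have values no smaller than those retained, so we regard them as still open. After $N$ splits there are then $3N+1$ open boxes.

We use two facts, neither of which depends on where $R_I$ is cut.

(A) A box that is split has $v(B)\le v^*$ and $e_I\ge\epsilon/n$.

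(B) When the algorithm stops, every open box has $v(B)>v^*-\epsilon$.

The first holds because the open boxes cover $\Omega$. The second holds because the last box selected has the least value, and that value exceeds $\phi(z)-\epsilon$.

Let $N(n,\epsilon)$ be the largest number of splits over all problems and all runs. The *worst-case exponent* is

$$E(n)=\limsup_{\epsilon\to0}\frac{\log N(n,\epsilon)}{\log(1/\epsilon)}.$$

THEOREM 1. *The number of open boxes never exceeds $(3n/\epsilon)^n$. Hence $E(n)\le n$.*

PROOF. Put $\delta=\epsilon/n$, and give a rectangle of area $A$ the weight $\max\{1,3A/\delta-2\}$. By (3) and (A), the lower left and upper right pieces of a split rectangle have area at least $\delta$. Their weights, and that of the rectangle itself, are therefore given by $3A/\delta-2$. Each of the other two pieces has weight at most $3A/\delta+1$. So the four pieces together weigh no more than the rectangle.

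Give a box the product of the weights of its rectangles. The total weight of the open boxes starts below $(3n/\epsilon)^n$ and never increases, while each box weighs at least $1$. ∎

The convergence proof in [1] uses exactness of the envelope on the whole boundary of a box. For $n\ge2$ this fails, since only one $e_j$ need vanish on a facet. Theorem 1 does not use that property.

The next bound is the usual volume argument.

THEOREM 2. *For each $n$ there is a problem for which every cover of $\Omega$ by boxes with $v(B)>v^*-\epsilon$ has at least $(4\epsilon)^{-n/2}$ members.*

PROOF. Let $f(x)=\sum_j(x_j^2-x_j)$ and $g=0$, and define $S$ by $x_j+y_j=1$ for all $j$. Then $\phi=0$ on $S$. A nonempty set $S\cap B$ projects onto a box in $x$-space, with sides $t_j$, say. At its center $e_j\ge t_j^2/4$, so $v(B)>-\epsilon$ forces $t_j<2\sqrt\epsilon$. The projections must cover $[0,1]^n$. ∎

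**Splitting at the center.** We first change only the split point, keeping the choice of box, the choice of index and the stopping test.

THEOREM 3. *If step 3 cuts $R_I$ at its center, every run makes at most*

$$C_n\,\epsilon^{-n/2}\,(1+\log(1/\epsilon))^{2n^2}$$

*splits, where $C_n$ depends only on $n$. With Theorem 2, the worst-case exponent of this variant is exactly $n/2$.*

PROOF. Each $R_j$ is now a square of side $2^{-\kappa_j}$. Call $\kappa$ the level vector of the box, and $\kappa_I$ the level of its split. Since $\epsilon/n\le e_I\le4^{-\kappa_I-1}$ at every split, all boxes satisfy $2^{\kappa_j}\le(n/\epsilon)^{1/2}$. In particular $\kappa_j<\Lambda$, where $\Lambda=1+\lfloor\log_4(n/\epsilon)\rfloor$.

Fix a node $A$ of the tree, with level vector $\kappa^0$. Fix also a level vector $\kappa\ge\kappa^0$ and an index $I$ such that

$$\kappa_j\le\kappa_I+1\quad\text{whenever}\quad\kappa_j>\kappa_j^0.\tag{4}$$

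We claim that the subtree rooted at $A$ has at most

$$C\Lambda^n\prod_j2^{\kappa_j-\kappa_j^0}\tag{5}$$

nodes that have level vector $\kappa$ and are split on $I$, where $C\ge1$ depends only on $n$.

Put $\delta=4^{-\kappa_I}$. At the solution $z$ of such a node, $e_j\le\delta/4$ for all $j$, and $\phi(z)\le v^*+n\delta/4$ by (A). The set $\{(p,q)\in[0,1]^2:pq\le\delta\}$ is covered by the rectangles

$$[0,2^{-t}]\times[0,2^{t+1}\delta],\qquad t=0,\dots,2\kappa_I.$$

By (3), the pair $(x_j-l_j,\,y_j-m_j)$ therefore lies in one of at most $4\Lambda$ rectangles of area $2\delta$, which depend only on $j$, $\kappa$ and $I$. Label the node by recording, for each $j$, such a rectangle and the number $l_j-m_j$. There are at most $(8\Lambda)^n\prod_j2^{\kappa_j-\kappa_j^0}$ labels.

Take two nodes with the same label, with solutions $z$ and $z'$. Their $j$th squares differ by a translation $t_j2^{-\kappa_j}(1,1)$ with $t_j$ an integer. If $t_j=0$, then $(x_j-x_j')(y_j-y_j')\ge-2\delta$. If $t_j\ne0$, then $\kappa_j>\kappa_j^0$, and (4) gives

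$$(x_j-x_j')(y_j-y_j')\ge(|t_j|-1)^2\,\delta/4.$$

By (2), these $n$ products sum to at most $n\delta$. Hence $|t_j|\le1+\sqrt{12n}$ for every $j$. The number of nodes with a given label is thus bounded in terms of $n$, which proves (5).

Now take any node other than the root, and consider the splits on the path to it. Mark the last split of maximal level. Among the later splits mark the last of maximal level, and continue until the final split is marked. The marked levels strictly decrease, whereas successive splits of one index have increasing levels. So at most $n$ splits are marked.

Each marked split satisfies (4), with $A$ the root or the node that follows the preceding marked split. There are at most $n(n\Lambda^n)^n$ sequences of pairs $(\kappa,I)$ for the marked splits. For a fixed sequence, we apply (5) at each marked split and choose one of its four children. The powers of $2$ multiply to at most $(n/\epsilon)^{n/2}$, so the sequence accounts for at most $(4C\Lambda^n)^n(n/\epsilon)^{n/2}$ nodes. ∎

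**A slow problem.** We return to the original step 3. Our main result is the following.

THEOREM 4. *Let $r\ge1$, $h\ge k\ge2$ and $n\ge rk+2h+2$ be integers, and put*

$$\alpha=r\,\log\binom{h-1}{k-1}\Big/\log(8h).$$

*There is a problem (1), with $f$ linear, $g=0$ and $S$ compact and convex, on which every run makes at least $(64h^2\epsilon)^{-\alpha}$ splits, for every $\epsilon\le1/(8h)$.*

COROLLARY. *As $n\to\infty$,*

$$n-O(n\log\log n/\log n)\le E(n)\le n.$$

PROOF. Since $\binom{h-1}{k-1}\ge(h/k)^{k-1}$, we have

$$\alpha\ge rk\Big(1-\frac1k\Big)\frac{\log(h/k)}{\log(8h)}.\tag{6}$$

Take $k=\lceil\log n\rceil$, $h=\lceil\sqrt n\,\rceil$ and $r=\lfloor(n-2h-2)/k\rfloor$. The upper bound is Theorem 1. ∎

We shall prescribe a large tree together with its split points, and then let $S$ be the closed convex hull of those points. This is in the spirit of the resisting oracles of Nemirovsky and Yudin [10].

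Every split point lies near the lower right corner of its rectangle, and we follow only the two left pieces. The $y$-intervals then shrink by a factor $2h$ while the $x$-intervals shrink by a constant factor. As a result, almost all the $y$-variables are subdivided to a length near $\epsilon$, rather than $\sqrt\epsilon$.

There is one obstacle. The total error at a solution must cover all the improvement still to come in the lower bound, yet no term may have a larger error than the term being split. We therefore divide the terms into groups that take turns, so that only one group's remaining improvement has to be covered. A few further terms, which are never split, supply that error.

*The data.* Partition $\{1,\dots,rk\}$ into $r$ *groups* of $k$ indices. Let $H=\{rk+1,\dots,n-1\}$, which has $b\ge2h+1$ elements. For $i=0,1,2,\dots$ put

$$s_i=\tfrac12(1-1/h)^i,\qquad u_i=(2h)^{-1-\lfloor i/h\rfloor},\qquad D_i=\sum_{t\ge i}u_t,$$

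$$d_i=\sum_{t\ge i}u_t\,\frac{s_t+s_{t+1}}2,\qquad F_i=s_iD_i-d_i.$$

Then

$$D_i\le2hu_i\le1,\qquad 0\le F_i\le\tfrac12,\qquad d_i\ge\tfrac34s_iu_i.\tag{7}$$

The objective is

$$\phi(x,y)=x^Ty+x_n-D_0\,x_{n-1}.$$

*The tree.* All intervals $[m_j,M_j]$ start as $[0,1]$. A *move* of size $u$ on the index $j$ cuts $[m_j,M_j]$ at $m_j+u$. An *upper move* keeps the upper part, and a *lower move* keeps the lower part.

Moves are made in *rounds* $i=0,1,2,\dots$. Rounds $ah,\dots,ah+h-1$ form *phase* $a$. A *schedule* assigns an index $\pi_G(i)\in G$ to each group $G$ and round $i$. We require that, in every phase, $\pi_G$ pass through the indices of $G$ in increasing order and stay at each for at least one round. Each group thus has $\binom{h-1}{k-1}$ possibilities in each phase.

In round $i$ the groups take turns in a fixed order. The turn of $G$ is as follows.

* If $i\ge1$ and $\pi_G(i)\ne\pi_G(i-1)$, make a lower move of size $u_{i-1}$ on $\pi_G(i-1)$.
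* Then, in every case, make an upper move of size $u_i$ on $\pi_G(i)$.

Let $T$ be the tree whose nodes are the finite initial segments of the move sequences of all schedules.

A node determines the round $i$, group $G$, index $I$ and size $u$ of the next move. Indeed, a turn in round $0$ uses the first index of $G$. A later turn begins on the index of the last upper move of $G$, with size $u_{i-1}$. A lower move is followed by an upper move of size $u_i$ on the cyclically next index of $G$. Only the direction of the next move can depend on the schedule. We call $(i,G,I,u)$ the *data* of the node.

*The points.* Choose numbers $0<\eta_i\le s_i$, whose only purpose is to make solutions unique. For each $i$ we shall impose finitely many conditions on $\eta_i$. Each holds when $\eta_i$ is small enough, whatever the other $\eta$'s are.

Let $B$ be a node with data $(i,G,I,u)$ and vector of lower bounds $m$. Put $\chi=1$ if the last move of $B$ was a lower move, and $\chi=0$ otherwise. Define $z(B)=(x,y)$ by

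$$\begin{aligned}
x_j&=s_i\,\mathbf 1_{\{j\in G\}}+\eta_i(1-m_j), & y_j&=m_j+u\,\mathbf 1_{\{j=I\}} &&(j\le rk),\\
x_j&=s_i, & y_j&=D_i/b &&(j\in H),\\
x_n&=F_i+\tfrac12\eta_i\|m\|^2+\eta_i^3\chi, & y_n&=0.
\end{aligned}$$

Let $S$ be the closed convex hull of all the points $z(B)$.

Finally, we identify each node with a box. Its $y$-intervals are those produced by its moves. Its $x$-intervals are $[0,L_j]$, where $L_j=1$ initially and a move from a node $P$ on the index $j$ resets $L_j$ to the coordinate $x_j$ of $z(P)$. Each child of $B$ in $T$ is then one of the two left pieces obtained by splitting $R_I$ at $z(B)$.

**Proof of the lower bound.** We must show that every run splits the boxes of $T$ as prescribed. Throughout, $B$ is a node with data $(i,G,I,u)$.

LEMMA 1. (a) *For every group $G'$ we have $\sum_{j\in G'}m_j\ge D_0-D_i$, with equality for $G'=G$. Every $m_j$ is an integer multiple of $u_i$.*

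(b) *The index $I$ has not yet been moved in round $i$. Moreover $u\ge u_i$ and $(h+1)u\le M_I-m_I\le2hu$.*

(c) *Two distinct nodes have the same vector $m$ only if one arises from the other by a single lower move.*

PROOF. (a) A turn in round $t$ ends with its only upper move, which raises the sum for its group by $u_t$. For $t\le i$, the number $u_t$ is a multiple of $u_i$.

(b) The first two assertions follow from the definition of a turn. The moves on a fixed index come in consecutive blocks, numbered $a=0,1,\dots$. Block $a$ consists of at most $h-1$ upper moves followed by one lower move, all of size $(2h)^{-1-a}$. By induction it begins with an interval of length $(2h)^{-a}$, which is $2h$ times that size.

(c) Suppose the paths to two nodes diverge at a cut of $y_j$ at height $\tau$. All intervals have positive length by (b), so one node has $m_j<\tau$ and the other has $m_j\ge\tau$. Hence nodes with the same $m$ lie on one path, with only lower moves between them. Two lower moves are never consecutive. ∎

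LEMMA 2. *The point $z(B)$ lies in $B$. At this point the first product in (3) attains the minimum for every $j$, and $e_I>e_j$ for all $j\ne I$.*

PROOF. Put $s_{-1}=s_0/(1-1/h)\le1$. Since $1-1/h<h/(h+1)$, we may require

$$s_i+\eta_i<\frac h{h+1}\,s_{i-1}.$$

Let $j\le rk$. If $j$ has not been moved in round $i$, then $L_j\ge s_{i-1}$, and so

$$x_j/L_j<h/(h+1).\tag{8}$$

If it has, then $L_j=s_i+\eta_i(1-m_j')$ for some $m_j'\le m_j$, so $x_j\le L_j$. By (7) we may also require $x_n\le1$. With Lemma 1(b), this gives $z(B)\in B$.

The first product in (3) attains the minimum exactly when

$$\frac{x_j}{L_j}+\frac{y_j-m_j}{M_j-m_j}\le1.$$

For $j=I$ this follows from (8) and Lemma 1(b), and then $e_I=x_Iu\ge s_iu_i$. For $j\in H$ the rectangle is $[0,1]^2$, with $x_j\le\frac12$ and $y_j=D_i/b<u_i\le\frac14$. So the inequality holds and $e_j<s_iu_i$. For every other $j$ we have $y_j=m_j$, so the first product and $e_j$ are both zero. ∎

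LEMMA 3. $v^*\ge0$.

PROOF. Let $Q$ be the set of points of $\Omega$ for which there are numbers $\xi_G\ge0$, one for each group, such that

$$x_j\ge\xi_G\quad(j\in G),\qquad x_j=\sum_G\xi_G\quad(j\in H),\tag{9}$$

$$\sum_{j\in G}y_j+\sum_{j\in H}y_j\ge D_0\quad\text{for every group }G.\tag{10}$$

The set $Q$ is a polytope. By Lemma 1(a) it contains $z(B)$: take $\xi_G=s_i$ for the group of $B$ and zero for the others. Hence $S\subset Q$. On $Q$,

$$\phi\ \ge\ \sum_G\xi_G\Big(\sum_{j\in G}y_j+\sum_{j\in H}y_j-D_0\Big)\ \ge\ 0.\qquad∎$$

LEMMA 4. *Put $\mu_i=s_iu_i/(2h)$. For every $p\ne i$,*

$$F_p-s_pD_i\ge-d_i+\mu_i.$$

PROOF. Write $\bar s_t=(s_t+s_{t+1})/2$. The quantity $F_p-s_pD_i+d_i$ equals

$$\sum_{t=p}^{i-1}u_t(s_p-\bar s_t)\quad\text{if }p<i,\qquad\quad\sum_{t=i}^{p-1}u_t(\bar s_t-s_p)\quad\text{if }p>i.$$

All terms are nonnegative. In the first sum the term $t=p$ equals $\mu_p\ge\mu_i$. In the second the term $t=i$ is at least $\mu_i$. ∎

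LEMMA 5. *The point $z(B)$ is the unique solution of the subproblem of $B$, and $v(B)\le-\frac12s_iu_i$.*

PROOF. Write $\eta=\eta_i$. Since $l=0$, using the first product in (3) for every $j$ gives the linear function

$$\lambda(z)=m^Tx+x_n-D_0x_{n-1}.$$

We have $\psi_B\ge\lambda$ on $B$, with equality at $z(B)$ by Lemma 2.

Let $B'$ be any node, with round $p$, group $G'$, lower bounds $m'$ and indicator $\chi'$. Put $c=\sum_j(m_j-\frac12m_j^2)$, so that $0\le c\le n/2$. Substitution gives

$$\lambda(z(B'))=F_p-s_p\Big(D_0-\sum_{j\in G'}m_j\Big)+\eta_p\Big(c+\tfrac12\|m-m'\|^2\Big)+\eta_p^3\chi'.\tag{11}$$

By Lemma 1(a), the first bracket is at most $D_i$, and it equals $D_i$ when $G'=G$. In particular, by (7) and for small $\eta$,

$$\lambda(z(B))=-d_i+\eta c+\eta^3\chi\le-d_i+n\eta\le-\tfrac12s_iu_i.$$

Let $\Delta(B')=\lambda(z(B'))-\lambda(z(B))$. If $p\ne i$, then (11) and Lemma 4 give $\Delta(B')\ge\mu_i-n\eta$. If $p=i$ and $m'\ne m$, then $\|m-m'\|\ge u_i$ by Lemma 1(a), so $\Delta(B')\ge\frac12\eta u_i^2-\eta^3$. We may therefore require

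$$\Delta(B')\ge3\eta^2\quad\text{whenever }m'\ne m.\tag{12}$$

The nodes with $m'=m$ are described by Lemma 1(c), and they have the same round and group as $B$. There are two cases.

*Case $\chi=0$.* The only possible such node other than $B$ is its lower child, for which $\Delta=\eta^3$. Put $\tilde\lambda=\lambda$.

*Case $\chi=1$.* The only such node other than $B$ is its parent $P$, and $\Delta(P)=-\eta^3$. Let $J$ be the index of the move from $P$ to $B$, and put

$$\rho(z)=x_J(y_J-m_J)-(L_J-x_J)(M_J-y_J),$$

where the bounds are those of $B$. The function $\rho$ is affine, and $|\rho|\le2$ on $\Omega$. By (3), $\psi_B\ge\lambda+\max\{0,\rho\}$ on $B$.

Both $z(B)$ and $z(P)$ have $x_J=L_J$. The first has $y_J=m_J$ and the second has $y_J=M_J$. Hence $\rho(z(B))=0$ and $\rho(z(P))\ge s_iu_i$. Put $\tilde\lambda=\lambda+\eta^2\rho$. Its value at $z(P)$ exceeds its value at $z(B)$ by at least $\eta^2s_iu_i-\eta^3$, which is positive for small $\eta$. At every other point $z(B')$ the excess is at least $\eta^2$, by (12).

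In both cases $\tilde\lambda$ is affine, it underestimates $\psi_B$ on $B$, and it agrees with $\psi_B$ at $z(B)$. On the points $z(B')$ with $B'\ne B$ it exceeds $\tilde\lambda(z(B))$ by a fixed positive amount. Thus $z(B)$ is its unique minimizer over the closed convex hull $S$, and hence the unique minimizer of $\psi_B$ over $S\cap B$. ∎

PROOF OF THEOREM 4. Let $a\ge0$ be the largest integer with $(8h)^{-1-a}\ge\epsilon$. Since $(1-1/h)^h\ge\frac14$, every $i\le ah$ satisfies

$$\tfrac12s_iu_i\ge4^{-1-a}(2h)^{-1-a}\ge\epsilon.$$

By Lemmas 3 and 5, each node $B$ of round at most $ah$ has $v(B)\le v^*-\epsilon$. By (B), no run can stop while such a box is open. When the box is selected, its solution is $z(B)$ by Lemma 5 and its branching index is $I$ by Lemma 2. Its children in $T$ are then opened. By induction on the depth, every run splits every node of round at most $ah$.

Schedules that differ in one of the first $a$ phases reach different nodes at the start of round $ah$. The number of splits is therefore at least

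$$\binom{h-1}{k-1}^{ra}=(8h)^{a\alpha}.$$

The maximality of $a$ gives $(8h)^a>1/(64h^2\epsilon)$, and the theorem follows. ∎

**Extensions.** The set $S$ serves for all $\epsilon$ at once. For one given $\epsilon$, the proof needs only the finitely many points $z(B)$ of rounds at most $ah$. Their convex hull is a polytope. So the bound of Theorem 4 also holds for every run on a jointly constrained *bilinear* program, which now depends on $\epsilon$.

That polytope has many vertices. If we ask only for one slow run, few constraints suffice, and they need not be joint.

THEOREM 5. *Fix the parameters of Theorem 4. For each $\epsilon\le1/(8h)$ there are polytopes $X$ and $Y$, each given by $O(\log(1/\epsilon))$ linear constraints, such that some run on $\min\{\phi:x\in X,\ y\in Y\}$ makes at least $(64h^2\epsilon)^{-\alpha}$ splits.*

PROOF. Take all $\eta_i=0$, which does not affect Lemmas 1, 2 and 4, and choose $a$ as above. Define $Y\subset[0,1]^n$ by (10). Define $X\subset[0,1]^n$ by (9) with equality throughout, together with

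$$x_n\ge D_tx_{n-1}-d_t,\qquad t=0,\dots,ah.$$

Then $X\times Y\subset Q$, so $v^*\ge0$. Every $z(B)$ is feasible, by Lemma 4 and the definition of $F_i$. For a node $B$ of round $i\le ah$, Lemma 1(a) gives

$$\psi_B\ge\lambda\ge x_n-D_ix_{n-1}\ge-d_i$$

on the feasible part of $B$, with equality at $z(B)$. So $z(B)$ solves the subproblem, and $v(B)\le v^*-\epsilon$. A run that chooses these solutions makes all the splits counted before. ∎

A common safeguard moves the split point away from the ends of an interval [12]. Call a rule *$\beta$-safeguarded* if it splits at $(x_I,y_I)$ whenever each coordinate is at least a fraction $\beta$ of its range from both ends. It may split anywhere otherwise. The slow behavior does not depend on arbitrarily lopsided cuts.

THEOREM 6. *For every $\gamma<1$ there is a $\beta>0$ with the following property. For all large $n$ there are a problem (1) and a constant $c>0$ such that every run with a $\beta$-safeguarded rule makes at least $c\,\epsilon^{-\gamma n}$ splits, for all small $\epsilon$.*

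PROOF. Fix $k$, and then $h\ge\max\{k,16\}$, so that

$$\Big(1-\frac1k\Big)\frac{\log(h/k)}{\log(8h)}>\gamma.$$

Put $\beta=1/(2h)$ and $r=\lfloor(n-2h-2)/k\rfloor$. By (6), $\alpha\ge\gamma n$ for large $n$. It remains to check that the safeguard never acts at a node of $T$.

By Lemma 1(b), the relative position of $y_I$ lies between $1/(2h)$ and $1/(h+1)$. By (8), that of $x_I$ is below $h/(h+1)$. Every index is moved in every phase. So either $I$ was last moved in a round $p\ge i-2h$, and then $L_I\le2s_p\le32s_i$, or else $i<h$ and $L_I=1\le8s_i$. In both cases $x_I/L_I\ge1/32\ge\beta$. The proof of Theorem 4 now applies unchanged. ∎

These lower bounds are asymptotic in $n$, and we have not optimized the constants. For instance, Theorem 4 gives $\alpha>n/2$ with $k=8$, $h=1000$, $r=2874$ and $n=25000$. The values of $\beta$ needed to exceed $n/2$ in Theorem 6 are far smaller than those used in practice. Our results also do not cover two-way branching, range reduction or the acceleration step of [1]. We leave open the least $n$ for which $E(n)>n/2$, and the true order of $n-E(n)$.
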